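\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lem}[defi]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tail}{\bar\Phi}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title{Online Natural Gradient Can Diverge\\ on Poisson Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online natural gradient with rate $1/t$, or equivalently the extended
Kalman filter for a constant parameter, is asymptotically efficient provided
that it converges. We show that this proviso cannot be removed for
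generalized linear models.

On well-specified Poisson regression with standard Gaussian inputs, in any
dimension $d\geq2$, the estimate tends to infinity with positive probability
from every initialization, the true parameter included. This probability
tends to $1$ as the initial point moves away. In dimension $1$ the algorithm
converges almost surely.

We also construct a single distribution of inputs in the unit disk on which
divergence occurs for all the usual schedules of the learning rate and of the
Fisher matrix decay rate. Damping the Fisher matrix prevents neither failure.
\end{abstract}

The \emph{online natural gradient} \cite{Amari,APF} fits a statistical model
in one pass over the data, multiplying each stochastic gradient by the
inverse of a running estimate of the Fisher matrix. Its main theoretical
justification is that, with learning rate $1/t$, it is asymptotically as
accurate as maximum likelihood. At this rate it coincides with the
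\emph{extended Kalman filter} for a constant parameter \cite{Ollivier}. For
generalized linear models with canonical link, it is also known as the
stochastic Newton algorithm.

The efficiency argument is local: it starts from the assumption that the
iterates converge \cite{Amari,Martens}. For a neural network this assumption
is unavoidable because of local optima. For a canonical generalized linear
model one would expect it to be superfluous. The risk is strictly convex, it
decreases along the averaged dynamics of the algorithm, and the
preconditioner keeps a large prediction from being overcorrected. Yet the
finite-time theory of de Vilmarest and Wintenberger \cite{dVW} for these
models is conditional on the filter reaching a neighborhood of the optimum.
They verify this condition for linear regression, and for logistic regression
with a modified filter. As far as we know, it has remained open whether the
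filter converges for generalized linear models in general.

We answer this question in the negative, using Poisson regression. The filter
can diverge when the inputs are standard Gaussian (Theorem~\ref{thm:gauss}),
and also when they are bounded (Theorem~\ref{thm:bounded}). In the bounded
example, changing the learning rate does not help. We further show that
escape to infinity is the only way for the filter to fail on these inputs,
and that it needs at least two dimensions (Proposition~\ref{prop:alt}).
Table~\ref{tab} collects the results.

The cause is best seen in the Kalman picture. An input with a very large
predicted mean is treated by the filter as an almost noiseless linear
measurement of the parameter. When $d$ such measurements are nearly linearly
dependent, satisfying all of them takes a very long step. After that step,
other inputs receive still larger predictions and override everything that
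came before. We prove that this can go on forever.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
Inputs & Rates & Behavior of $\theta_t$\\
\hline
Gaussian, $d=1$ & $1/(t+1)$ & converges almost surely\\
Gaussian, $d\geq2$ & $1/(t+1)$ & can diverge, with $|\theta_t|\geq(\ln t)^{0.9}$\\
Bounded law \eqref{eq:design}, $d=2$ & any as in \eqref{eq:rates} &
can diverge superexponentially\\
\hline
\end{tabular}
\caption{The online natural gradient on Poisson regression.}
\label{tab}
\end{table}

\paragraph*{Related work.}
Kalman filters for generalized linear models go back at least to
\cite{Fahrmeir}, and the Poisson version is used to track neural firing rates
\cite{Eden}. The exact identification with the natural gradient, which we
use to pass between the two forms of the algorithm, is from \cite{Ollivier}.

The closest results are positive ones. Besides \cite{dVW}, \cite{BGP} prove
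convergence and efficiency for logistic regression when the weights in the
Fisher matrix are truncated from below. \cite{BG} treat more general convex
risks, assuming a bounded Hessian and a control on the eigenvalues of its
estimate. Truncation from below is meant to keep the Fisher matrix from
becoming too small. In our examples all of its eigenvalues become very large,
and the theorems hold with this safeguard in place.

Two other kinds of divergence are well known. The extended Kalman filter can
fail to identify a state space model because its averaged dynamics is
unstable \cite{Ljung}; here the averaged dynamics is globally stable. Ordinary
stochastic gradient descent is unstable on Poisson regression because it
overshoots \cite{TA}, which already happens in dimension $1$, where the
filter converges.

Two ingredients of the proofs are elementary cases of facts about weighted
least squares. Very large weights act as equality constraints
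\cite{VanLoan}, and the solution is bounded independently of the weights
\cite{Stewart}. We prove the versions that we need.

\paragraph*{Perspectives.}
Our results concern the validity of a convergence theorem, and they do not
estimate how often the algorithm fails in practice. From a good initial point
the probability of divergence given by the proofs is extremely small, and
with Gaussian inputs the escape is very slow. Restarting the parameter when
it becomes too large restores convergence (end of
Section~\ref{sec:gaussproofs}).

We do not settle the case of inputs with finite support. Nor do we treat the
iterated Kalman filter, or the variant that estimates the Fisher matrix from
the observed gradients.

\paragraph*{Organization of the text.}
Section~\ref{sec:setting} defines the algorithm and describes the geometry of
a single step. Section~\ref{sec:bounded} treats bounded inputs, where the
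mechanism appears in its simplest form. Section~\ref{sec:gauss} treats
Gaussian inputs. Both sections begin with a heuristic account, on which the
proofs do not rely. The Appendix collects some Gaussian estimates.

\section{Problem setting, natural gradient, geometry of a step}
\label{sec:setting}

\subsection{Problem setting}

We observe i.i.d.\ pairs $(x_t,y_t)$, $t\geq1$, with inputs $x_t\in\R^d$ and
responses $y_t\geq0$ such that $\E y_t^2<\infty$. The Poisson regression
model with parameter $\theta\in\R^d$ predicts a Poisson law of mean
$e^{\theta\cdot x}$ for $y$. Up to a constant, its expected log-loss is
\begin{equation}
F(\theta)=\E\left[e^{\theta\cdot x}-y\,\theta\cdot x\right].
\end{equation}
The model is \emph{well specified} if the responses follow it for some
parameter $\theta^*$. We assume this only where stated.

\paragraph*{General notation.}
We write $\F_t$ for the $\sigma$-field of the first $t$ observations,
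$|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. The
increment of the parameter is $\Delta_t=\theta_t-\theta_{t-1}$. The letters
$c,C$ denote positive constants that may change from line to line.

\subsection{The online natural gradient and its Kalman form}

If the predicted mean is $w=e^{\theta\cdot x}$, the gradient of the
log-likelihood of one observation is $(y-w)x$, and its Fisher matrix is
$w\,xx^\top$.

\begin{defi}[Online natural gradient]\label{def:ng}
Given $\theta_0\in\R^d$, a positive definite matrix $J_0$, learning rates
$\eta_t>0$ and decay rates $\gamma_t\in(0,1)$, set
$w_t=\exp(\theta_{t-1}\cdot x_t)$ and
\begin{align}
J_t&=(1-\gamma_t)J_{t-1}+\gamma_t\left(w_t\,x_tx_t^\top+D_t\right),\\
\theta_t&=\theta_{t-1}+\eta_tJ_t^{-1}x_t\,(y_t-w_t).
\end{align}
The regularization $D_t$ is any $\F_t$-measurable positive semidefinite
matrix with $\tr D_t\leq C_D(1+|x_t|^2)$, for a fixed constant $C_D$.
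\end{defi}

The plain algorithm has $D_t=0$. The choice $D_t=\varepsilon\Id$ is Tikhonov
damping. The choice $D_t=(t^{-\beta}-w_t)_+\,x_tx_t^\top$ is truncation from
below, as in \cite{BGP,dVW}.

For $\eta_t=\gamma_t=1/(t+1)$, the matrix $H_t=(t+1)J_t$ satisfies
\begin{equation}\label{eq:kalman}
H_t=H_{t-1}+w_t\,x_tx_t^\top+D_t,\qquad
\theta_t=\theta_{t-1}+H_t^{-1}x_t\,(y_t-w_t).
\end{equation}
When $D_t=0$ this is the extended Kalman filter for a constant parameter,
with posterior covariance $H_t^{-1}$ \cite[Theorem~2]{Ollivier}. For general
rates, each step is a multiple of a step of the same form:
\begin{equation}\label{eq:general}
\Delta_t=\frac{\eta_t}{\gamma_t}\,
(A_t+w_t\,x_tx_t^\top)^{-1}x_t\,(y_t-w_t),\qquad
A_t=\frac{1-\gamma_t}{\gamma_t}J_{t-1}+D_t.
\end{equation}

\subsection{The geometry of one step}

The first lemma bounds a step from above. In particular, however large $w$
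is, the filter lowers the logarithm of the current prediction by at most $1$.

\begin{lem}[Size of a step]\label{lem:step}
Let $A\succeq\lambda\Id$ with $\lambda>0$, and let $x\neq0$, $w>0$, $y\geq0$.
Put $\Delta^y=y(A+wxx^\top)^{-1}x$ and $\Delta^w=w(A+wxx^\top)^{-1}x$. Then
\begin{equation}
|\Delta^y|\leq y|x|/\lambda,\qquad |\Delta^w|\leq w|x|/\lambda,\qquad
0\leq x\cdot\Delta^w\leq1,
\end{equation}
and, for every unit vector $v$,
\begin{equation}\label{eq:ratio}
|\Delta^w|\leq\frac{|A^{-1}x|}{x^\top A^{-1}x}
\leq\frac{(v^\top Av/\lambda)^{1/2}}{|v\cdot x|}.
\end{equation}
\end{lem}

\begin{proof}
The first two bounds follow from $A+wxx^\top\succeq\lambda\Id$. The
Sherman--Morrison formula gives $\Delta^w=wA^{-1}x/(1+w\,x^\top A^{-1}x)$,
hence the next two. For the last one, use
$|A^{-1}x|^2\leq x^\top A^{-1}x/\lambda$ and
$(v\cdot x)^2\leq(v^\top Av)(x^\top A^{-1}x)$.
\end{proof}

The second lemma identifies the step when $d$ inputs dominate the matrix.

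\begin{lem}[Heavy inputs act as constraints]\label{lem:pin}
Let $X$ be an invertible matrix with rows $z_1,\ldots,z_d$, and let
$H=\sum_iW_i\,z_iz_i^\top+E$ with $W_i>0$ and $E\succeq0$. Let
$\Delta=H^{-1}z_d\,(y-W_d)$ with $y\geq0$, and $b=(0,\ldots,0,1)^\top$. If
\[
\varepsilon:=\frac{\|E\|\,\|X^{-1}\|^2+y}{\min_iW_i}\leq\frac12,
\]
then $|\Delta+X^{-1}b|\leq2\varepsilon\|X^{-1}\|$. The vector $X^{-1}b$ is
orthogonal to $z_1,\ldots,z_{d-1}$, and its norm is the inverse of the
distance from $z_d$ to their span.
\end{lem}

\begin{proof}
Let $W$ be the diagonal matrix of the $W_i$, and $G=W^{-1}X^{-\top}EX^{-1}$.
The equation $H\Delta=X^\top b\,(y-W_d)$ is equivalent to
\[
(\Id+G)(X\Delta+b)=Gb+(y/W_d)\,b.
\]
Since $\|G\|+y/W_d\leq\varepsilon$, we get $|X\Delta+b|\leq2\varepsilon$. The
last assertion follows from $X(X^{-1}b)=b$.
\end{proof}

\section{Divergence of the natural gradient: the bounded case}
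\label{sec:bounded}

\subsection{Divergence with bounded inputs: heuristics}

Take $d=2$, and suppose that $\theta$ lies far out on the horizontal axis.
The heaviest inputs are then those with the largest horizontal coordinate.
Suppose that the support of the inputs has a sharp cusp in this direction.
The two heaviest inputs seen so far are then almost collinear, and by
Lemma~\ref{lem:pin} the parameter makes a very long vertical jump.

If the support also has cusps in the vertical directions, the situation
repeats on a larger scale. The information accumulated so far is of no help,
since it is negligible compared with the new weights.

\subsection{Statement of the result, bounded case}

For $j\geq1$, let $f_j=(1,0)^\top$ if $j$ is odd and $f_j=(0,1)^\top$ if $j$
is even. Let $r_j=1-2^{-j}$ and $\delta_j=\exp(-2^{j^3})$. We define a law on
the unit disk by
\begin{equation}\label{eq:design}
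a_j=r_jf_j+\delta_jf_{j+1},\qquad
\Pr(x=a_j)=\Pr(x=-a_j)=p_j\propto2^{-j^2}.
\end{equation}
We allow any deterministic rates such that, for some $c_0>0$,
\begin{equation}\label{eq:rates}
c_0e^{-t}\leq\eta_t\leq1/c_0,\qquad c_0e^{-t}\leq\gamma_t\leq1-c_0.
\end{equation}
This covers constant and polynomially decaying rates, equal or not.

\begin{thm}[Divergence with bounded inputs]\label{thm:bounded}
Let the inputs have law \eqref{eq:design}. Consider the online natural
gradient with any $J_0$ and any rates satisfying \eqref{eq:rates}.
\begin{enumerate}
\item For every $\varepsilon>0$ there is an initial point $\theta_0$ from
which $t^{-1}\ln|\theta_t|\to\infty$ with probability at least
$1-\varepsilon$.
\item If the model is well specified and $D_t=0$, this event has positive
probability from every $\theta_0$.
\end{enumerate}
\end{thm}

The first part also applies to bounded responses. It even applies to
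$y_t\equiv1$, in which case all gradients vanish at the optimum $\theta=0$.

\subsection{Proofs for the bounded case}

We say that $\pm a_k$ has \emph{index} $k$. For $i<k$, direct computation
gives
\begin{equation}\label{eq:wedge}
|\det(a_i,a_k)|\geq
\begin{cases}
\delta_i/2&\text{if $k-i$ is even},\\
1/4&\text{if $k-i$ is odd}.
\end{cases}
\end{equation}

\begin{lem}[A bound that ignores the weights]\label{lem:free}
Let $A=B+\sum_kW_k\,a_ka_k^\top$ be a finite sum, with $W_k\geq0$ and $B$
positive definite with condition number $\kappa$. For $x=\pm a_i$,
\[
\frac{|A^{-1}x|}{x^\top A^{-1}x}\leq
\max\left(2\kappa,\ \max_{k\neq i,\,W_k>0}\frac1{|\det(a_i,a_k)|}\right).
\]
\end{lem}

\begin{proof}
Let $x'$ be $x$ rotated by a right angle. By the formula for the inverse of a
$2\times2$ matrix, the left side equals $|Ax'|/(x'^\top Ax')$. This is at most
\[
\frac{\|B\|\,|x|+\sum_kW_k|a_k\cdot x'|}
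{\lambda_{\min}(B)|x|^2+\sum_kW_k(a_k\cdot x')^2}.
\]
Compare the numerator and the denominator term by term, using $|x|\geq1/2$
and $|a_k\cdot x'|=|\det(a_i,a_k)|$.
\end{proof}

Put $N_j=2^{(j+4)^2}$ and $\rho_j=1/\delta_{j-1}$. We say that condition
$(\mathrm C_j)$ holds at time $t$ if $t\leq N_j$, all inputs so far have
index at most $j+1$, and
\begin{equation}
\rho_j^{0.9}\leq|\theta_t\cdot f_j|\leq\rho_j^{1.1},\qquad
|\theta_t\cdot f_{j+1}|\leq\sqrt{\rho_j},\qquad
\ln\tr J_t\leq\sqrt{\rho_j}.
\end{equation}

\begin{lem}[One jump]\label{lem:phase}
Let $j$ be large, and suppose that $(\mathrm C_j)$ holds at a stopping time
$s$. With conditional probability at least $1-C2^{-j}$, condition
$(\mathrm C_{j+1})$ holds at a stopping time $\tau>s$, and
$|\theta_t|\geq\rho_j^{0.9}/2$ for $s\leq t\leq\tau$.
\end{lem}

\begin{proof}
Write $\rho=\rho_j$. As $j\to\infty$, the quantities $e^{CN_j}$,
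$1/\delta_{j-2}$ and $\ln(1/\delta_j)$ are all $\rho^{o(1)}$. Hence, for
$t\leq2N_j$, the factor $\eta_t/\gamma_t$ in \eqref{eq:general} lies between
$\rho^{-o(1)}$ and $\rho^{o(1)}$. So do the coefficients with which $J_0$ and
the past terms $w\,xx^\top+D$ enter $A_t$.

Write $\theta_s\cdot f_j=\varsigma R$ with $\varsigma=\pm1$ and $R>0$. Let
$\tau$ be the first time after $s$ at which the input is $\varsigma a_{j+2}$.
Let $i\in\{1,2\}$ have the parity of $j$. Consider the following events,
which concern the observations after time $s$:
\begin{itemize}
\item[(a)] $\tau\leq s+N_j$, and the responses up to time $s+N_j$ are at most
$N_j^2$;
\item[(b)] no input of index at least $j+3$ occurs before $\tau$;
\item[(c)] the input $\varsigma a_j$ occurs before $\tau$;
\item[(d)] both $\varsigma a_i$ and $\varsigma a_{i+2}$ occur before any
input of index at least $j-1$.
\end{itemize}
Their complements have probability at most $1/(N_jp_{j+2})+\E y/N_j$,
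$Cp_{j+3}/p_{j+2}$, $p_{j+2}/p_j$ and $Cp_{j-1}$, respectively. Each of these
is $O(2^{-j})$. We now assume (a)--(d).

\emph{Before time $\tau$.} We show by induction that $|\Delta_t|\leq\rho^{0.1}$
for $s<t<\tau$. If this holds for the steps before $t$, then
$|\theta_{t-1}-\theta_s|\leq N_j\rho^{0.1}\leq\sqrt\rho$, so that
\begin{equation}\label{eq:logw}
\ln w_t=\varsigma R\,f_j\cdot x_t+O(\sqrt\rho).
\end{equation}
In particular the input $-\varsigma a_{j+2}$ has weight at most $1$. Collect
in a matrix $B$ the contributions to $A_t$ of this input, of $J_0$ and of the
regularization. Then
\[
A_t=B+\sum_{k\leq j+1}W_k\,a_ka_k^\top,
\]
and the eigenvalues of $B$ lie between $\rho^{-o(1)}$ and $\rho^{o(1)}$. In
the notation of Lemma~\ref{lem:step}, (a) gives $|\Delta^y|\leq\rho^{o(1)}$.
For $\Delta^w$ there are three cases.
\begin{itemize}
\item If $x_t$ has index $j$ or index at most $j-2$, then
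Lemma~\ref{lem:free} and \eqref{eq:wedge} give
$|\Delta^w|\leq\max(\rho^{o(1)},2/\delta_{j-2})=\rho^{o(1)}$.
\item If $x_t$ has index $j\pm1$, then $\ln w_t=O(\sqrt\rho)$, because
$R\delta_{j-1}\leq\rho^{0.1}$. By (d) and \eqref{eq:logw},
$A_t\succeq e^{R/3}\Id$. So $|\Delta^w|\leq1$.
\item If $x_t=-\varsigma a_{j+2}$, then $w_t\leq1$ and
$|\Delta^w|\leq\rho^{o(1)}$.
\end{itemize}
This completes the induction, and \eqref{eq:logw} holds for $s<t\leq\tau$.

\emph{At time $\tau$.} By (c) and \eqref{eq:logw},
\[
A_\tau+w_\tau x_\tau x_\tau^\top
=W\,a_ja_j^\top+w_\tau\,a_{j+2}a_{j+2}^\top+E,
\]
where $E\succeq0$ and
\[
\min(W,w_\tau)\geq e^{r_jR-O(\sqrt\rho)},\qquad
\|E\|\leq e^{r_{j-2}R+O(\sqrt\rho)}.
\]
Apply Lemma~\ref{lem:pin} with $z_1=a_j$ and $z_2=x_\tau$. We have
$|\det X|=(1+o(1))\delta_j$, so $\ln\|X^{-1}\|\leq\rho^{o(1)}$, whereas
$(r_j-r_{j-2})R\geq\rho^{0.8}$. The error term of the lemma is therefore
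$o(1)$. In absolute value, the coordinates of $X^{-1}b$ along $f_{j+1}$ and
$f_j$ are $r_j/|\det X|$ and $\delta_j/|\det X|$. Since
$\rho=\rho_{j+1}^{o(1)}$, we obtain
\[
|\theta_\tau\cdot f_{j+1}|=\rho_{j+1}^{1+o(1)},\qquad
|\theta_\tau\cdot f_j|\leq2\rho^{1.1},\qquad
\ln\tr J_\tau\leq2\rho^{1.1}.
\]
Together with (b) and $\tau\leq2N_j\leq N_{j+1}$, this gives
$(\mathrm C_{j+1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Once $(\mathrm C_j)$ holds for a large $j$, Lemma~\ref{lem:phase} can be
iterated forever with probability at least $1-C2^{-j}$. Between
$(\mathrm C_k)$ and $(\mathrm C_{k+1})$ we have
$t\leq N_{k+1}=o(\ln\rho_k)$, so $t^{-1}\ln|\theta_t|\to\infty$. For the first
part, take $\theta_0=\rho_jf_j$ with $j$ large.

For the second part it is enough to reach $(\mathrm C_j)$, for a large $j$,
with positive probability. Take $x_1=a_k$ and $x_2=-a_{k+2}$ with $k$ odd,
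and put $q=J_1^{-1}a_k$, $q'=J_1^{-1}a_{k+2}$. These two vectors are linearly
independent, and they have a common nonzero limit as $k\to\infty$. Fix $k$ so
large that $a_{k+2}\cdot q>0$ and the angle between $q$ and $q'$ is acute.
Then one of the coordinate axes meets the cone spanned by $q,q'$ only at $0$.
A unit vector $f$ of this axis can thus be written $f=\alpha q-\beta q'$ with
$\alpha,\beta>0$.

Let $j$ be large with $f_j=\pm f$. Take
$y_1=\lfloor\alpha\rho_j/\eta_1\rfloor$ and
$y_2=\lfloor(1-\gamma_2)\beta\rho_j/\eta_2\rfloor$. Then
$w_2\leq e^{-c\rho_j}$, so $J_2=(1-\gamma_2)J_1+O(e^{-c\rho_j})$ and
$\theta_2=\rho_jf+O(1)$. Thus $(\mathrm C_j)$ holds at time $2$. These two
observations have positive probability.
\end{proof}

\section{Divergence of the natural gradient: the Gaussian case}
\label{sec:gauss}

\subsection{Divergence with Gaussian inputs: heuristics}

A Gaussian law has no cusps, so nearly dependent heavy inputs have to occur
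by chance. Let $R=|\theta|$, and suppose that the eigenvalues of $H$ are
roughly $e^\Lambda$. An input matters only if its coordinate along $\theta$
exceeds $u=\Lambda/R$. It then exceeds $u$ by about $1/u$. The logarithms of
the largest weights are therefore about $R/u$ apart, and it takes about $u^2$
such inputs to double $\Lambda$.

If $R/u$ is large, Lemma~\ref{lem:pin} applies to most of these inputs. The
length of the step is then roughly the inverse of a Gaussian variable, and
the longest of $u^2$ steps is of order $u^2$. Moreover the heavy inputs are
almost parallel to $\theta$. Long steps are thus almost orthogonal to
$\theta$, and they can hardly decrease its norm.

So $R$ is pushed up to about $u^2=\Lambda^2/R^2$, that is, to
$\Lambda^{2/3}$. The spacing $R/u$ then grows like $\Lambda^{1/3}$, and the
law of large numbers never takes effect in $H$. The proof maintains the
slightly weaker bound $R\geq\Lambda^{0.65}$.

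\subsection{Statement of the result, Gaussian case}

In this section $\eta_t=\gamma_t=1/(t+1)$, and we use the Kalman form
\eqref{eq:kalman}.

\begin{thm}[Divergence with Gaussian inputs]\label{thm:gauss}
Let $d\geq2$ and $x_t\sim\mathcal N(0,\Id)$. Let $\mathcal D$ be the event
that $|\theta_t|\geq(\ln t)^{0.9}$ for all large $t$.
\begin{enumerate}
\item $\Pr(\mathcal D)\to1$ as $|\theta_0|\to\infty$, uniformly for $H_0$ in
any compact set of positive definite matrices.
\item If the model is well specified, then $\Pr(\mathcal D)>0$ for every
$\theta^*$, every $\theta_0$ and every $H_0$.
\end{enumerate}
\end{thm}

Here $F(\theta)=e^{|\theta|^2/2}-\theta\cdot\E[yx]$, so on $\mathcal D$ the
risk grows faster than any power of $t$. By a linear change of variables,
divergence also occurs for any nondegenerate centered Gaussian law.

The next result shows that there is no other kind of failure, and that the
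condition $d\geq2$ is sharp. It applies to Gaussian inputs and to the law
\eqref{eq:design}.

\begin{prop}[Efficiency or escape]\label{prop:alt}
Let the model be well specified and $D_t=0$. Assume that $x$ and $-x$ have
the same law, that $\E\,xx^\top$ is invertible, and that
$\E e^{r|x|}<\infty$ for all $r$. Let $I=\E[e^{\theta^*\cdot x}xx^\top]$ be
the Fisher information. Almost surely, either $|\theta_t|\to\infty$, or
\begin{equation}\label{eq:efficient}
\theta_t-\theta^*=\left(I^{-1}+o(1)\right)\frac1t\sum_{s=1}^t
x_s\,(y_s-e^{\theta^*\cdot x_s})+O(t^{-0.8}).
\end{equation}
If $d=1$, then \eqref{eq:efficient} holds almost surely.
\end{prop}

\subsection{Proofs for the Gaussian case}\label{sec:gaussproofs}

Let $\lambda_t$ be the smallest eigenvalue of $H_t$, and put
\[
R_t=|\theta_t|,\qquad \ell_t=\ln\lambda_t,\qquad L_t=\ln\tr H_t.
\]
Both $\ell_t$ and $L_t$ are nondecreasing. Let $v_t$ be a unit eigenvector of
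$H_{t-1}$ for $\lambda_{t-1}$. Let $e_t=\theta_{t-1}/R_{t-1}$, or a fixed
unit vector if $\theta_{t-1}=0$. Both vectors are taken
$\F_{t-1}$-measurable. We decompose
\[
x_t=g_te_t+x_t^\perp,\qquad x_t^\perp\cdot e_t=0,
\qquad\text{so that}\qquad \ln w_t=R_{t-1}g_t.
\]
Given $\F_{t-1}$, the variables $g_t$ and $x_t^\perp$ are independent
standard Gaussians in $\R$ and in $e_t^\perp$. In particular the pairs
$(g_t,|x_t^\perp|)$ are i.i.d. We write $\tail(u)=\Pr(g_t\geq u)$.

We call the state at time $t$ \emph{unstable at level $\Lambda$} if
\begin{equation}\label{eq:unstable}
\ell_t=\Lambda,\qquad \Lambda^{0.65}\leq R_t\leq\Lambda/4,\qquad
L_t\leq\Lambda+3R_t\ln^2\Lambda.
\end{equation}
The main step is to show that this property reproduces itself.

\begin{prop}[Doubling the level]\label{prop:stage}
Suppose that the state at some stopping time, relabelled as time $0$, is
unstable at a sufficiently large level $\Lambda$. Let $\tau$ be the first
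time at which $\ell_t\geq2\Lambda$. With conditional probability at least
$1-\Lambda^{-1/200}$, the time $\tau$ is finite, the state at time $\tau$ is
unstable at level $\ell_\tau$, and
\begin{equation}\label{eq:during}
R_t\geq\Lambda^{0.65}/2,\qquad L_t\leq\Lambda\ln^2\Lambda
\qquad(0\leq t\leq\tau).
\end{equation}
\end{prop}

The proof consists of three lemmas. Throughout, the constants and the meaning
of ``$\Lambda$ large'' depend only on $d$, $C_D$ and $\E y^2$. Put
\[
h=\ln^2\Lambda,\qquad N=\lceil\Lambda^{0.71}\rceil,\qquad
Q=1.7\,\Lambda^{0.65}.
\]
Let $\sigma\leq\tau$ be the first time at which $\ell_t\geq2\Lambda$ or
$R_t\notin[\Lambda^{0.65}/2,\Lambda/2]$. For $1\leq t\leq\sigma$, let
\[
u_t=(\ell_{t-1}-h)/R_{t-1}\in[1,4\Lambda^{0.35}].
\]
We call $t$ \emph{active} if $g_t\geq u_t$, and inactive otherwise.

\begin{lem}[The path is short]\label{lem:short}
There is an event $\mathcal G$, of probability at least
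$1-C\Lambda^{-0.01}\ln\Lambda$, on which $\sigma$ is finite, fewer than $N$
times $t\leq\sigma$ are active, and
\begin{gather}
\sum_{t\leq\sigma\ \mathrm{inactive}}|\Delta_t|\leq\frac1\Lambda,\qquad
\sum_{t\leq\sigma}|\Delta_t|\leq4\Lambda^{0.72},\label{eq:path}\\
|e_t\cdot\Delta_t|\leq(2+h|\Delta_t|)/u_t
\quad\text{for active $t\leq\sigma$},\label{eq:radial}\\
L_\sigma\leq2+\max\Big(L_0,\ 2\Lambda+h\max_{t<\sigma}R_t\Big)\leq\Lambda h.
\label{eq:trace}
\end{gather}
\end{lem}

\begin{proof}
Let $\sigma'$ be the minimum of $\sigma$ and the $N$-th active time. The
conditional probability that $t\leq\sigma$ is active is
$\tail(u_t)\geq\exp(-C\Lambda^{0.7})$. So $\sigma'$ is almost surely finite,
and $\E\sum_{t\leq\sigma'}\tail(u_t)\leq N$.

\emph{Negligible terms.} Let
\[
Z_t=\big(1+y_t+w_t\one_{\{g_t<u_t\}}\big)(1+|x_t|^2)/\lambda_{t-1}.
\]
The part of $Z_t$ without $w_t$ has conditional mean at most $Ce^{-\Lambda}$.
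Since $R_{t-1}\geq2u_t$, at an inactive time we have
\[
w_t/\lambda_{t-1}=e^{-h}e^{R_{t-1}(g_t-u_t)}\leq e^{-h}e^{2u_t(g_t-u_t)}.
\]
By \eqref{eq:A3}, it follows that
$\E[Z_t\mid\F_{t-1}]\leq e^{-h/2}\,\tail(u_t)$. By Markov's inequality, with
probability at least $1-1/\Lambda$,
\begin{equation}\label{eq:Z}
\sum_{t\leq\sigma'}Z_t\leq1/\Lambda.
\end{equation}

\emph{Active times.} We apply \eqref{eq:A2} and \eqref{eq:A4} conditionally
on $\F_{t-1}$ and on $t$ being active. With probability at least
$1-CN/\Lambda$, all active $t\leq\sigma'$ satisfy
\begin{equation}\label{eq:typical}
g_t\leq u_t+h,\qquad|x_t^\perp|\leq h,\qquad|v_t\cdot x_t|\geq1/\Lambda.
\end{equation}
By \eqref{eq:A4}, $\min(\Lambda,|v_t\cdot x_t|^{-1})$ has conditional mean at
most $C\ln\Lambda$. So, outside a further event of probability
$C\Lambda^{-0.01}\ln\Lambda$,
\begin{equation}\label{eq:cauchy}
\sum_{t\leq\sigma'\ \mathrm{active}}|v_t\cdot x_t|^{-1}\leq\Lambda^{0.72}.
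\end{equation}

Assume \eqref{eq:Z}--\eqref{eq:cauchy}. Then
$\|D_t\|\leq C_D\lambda_{t-1}Z_t\leq\lambda_{t-1}$. Apply
Lemma~\ref{lem:step} with $A=H_{t-1}+D_t$. At inactive times it gives
$|\Delta_t|\leq Z_t$. At active times it gives
\[
|\Delta_t|\leq2/|v_t\cdot x_t|+1,\qquad|x_t\cdot\Delta_t|\leq2.
\]
Since $g_t\,e_t\cdot\Delta_t=x_t\cdot\Delta_t-x_t^\perp\cdot\Delta_t$, this
proves \eqref{eq:path} and \eqref{eq:radial} with $\sigma'$ in place of
$\sigma$.

By \eqref{eq:Z}, the inactive inputs and the matrices $D_t$ add at most
$e^{2\Lambda}$ to the trace. An active input has
$\ln w_t\leq2\Lambda-h+hR_{t-1}$ and $N|x_t|^2\leq e^h$. This proves
\eqref{eq:trace}, again with $\sigma'$ in place of $\sigma$.

\emph{Counting the active times.} Call an active time \emph{strong} if
$g_t-u_t\geq1/(4u_t)$. By \eqref{eq:A1}, the conditional density of $g_t$ at
an active time is at most $2u_t$. So each active time is strong with
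conditional probability at least $1/2$. At a strong time $t\leq\sigma'$,
\[
\ln\frac{\det H_t}{\det H_{t-1}}
\geq\ln\frac{w_t(v_t\cdot x_t)^2}{\lambda_{t-1}}
\geq\frac{R_{t-1}}{4u_t}-h-2\ln\Lambda\geq\frac{\Lambda^{0.3}}{40}.
\]
The sequence $\ln\det H_t$ is nondecreasing and stays in $[0,d\Lambda h]$ up
to time $\sigma'$. Hence there are at most $40dh\Lambda^{0.7}<N/4$ strong
times. By the Azuma--Hoeffding inequality, the probability that $N$ active
times occur by time $\sigma$ and fewer than $N/4$ of them are strong is at
most $e^{-cN}$. Outside this event there are fewer than $N$ active times, and
$\sigma'=\sigma$.
\end{proof}

\begin{lem}[The norm hardly decreases]\label{lem:norm}
On $\mathcal G$ we have $\sigma=\tau$, and \eqref{eq:during} holds. Let
$R_{\max}=\max_{t\leq\tau}R_t$. If $R_{\max}\geq Q$, the state at time $\tau$
is unstable at level $\ell_\tau$. If $R_0<\Lambda^{0.75}$, then
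\begin{equation}\label{eq:decrease}
\sum_{t\leq\tau}(R_{t-1}-R_t)_+\leq\Lambda^{0.48}.
\end{equation}
\end{lem}

\begin{proof}
If $R_0\geq\Lambda^{0.75}$, then \eqref{eq:path} gives $R_t=(1+o(1))R_0$ for
$t\leq\sigma$. If $R_0<\Lambda^{0.75}$, then $R_t\leq2\Lambda^{0.75}$ and
$u_t\geq\Lambda^{0.25}/3$. As $R_t\geq R_{t-1}+e_t\cdot\Delta_t$, the bounds
\eqref{eq:path} and \eqref{eq:radial} then give
\[
\sum_{t\leq\sigma}(R_{t-1}-R_t)_+
\leq1+3\Lambda^{-0.25}(2N+4h\Lambda^{0.72})\leq\Lambda^{0.48}.
\]
In both cases $R_\sigma\in[\Lambda^{0.65}/2,\Lambda/2]$. So $\sigma=\tau$,
and \eqref{eq:during} follows from \eqref{eq:trace}.

In both cases we also have $R_\tau\leq\Lambda/2\leq\ell_\tau/4$ and
$R_{\max}\leq2R_\tau$. Moreover
$L_0\leq\Lambda+3h(R_\tau+4\Lambda^{0.72})$. So \eqref{eq:trace} gives
\[
L_\tau\leq2\Lambda+3hR_\tau\leq\ell_\tau+3R_\tau\ln^2\ell_\tau.
\]

It remains to check that $R_\tau\geq\ell_\tau^{0.65}$. In the first case this
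follows from $\ell_\tau\leq\Lambda h$. In the second case
$\ell_\tau\leq L_\tau\leq(2+o(1))\Lambda$. If $R_{\max}\geq Q$, then
$R_\tau\geq Q-\Lambda^{0.48}$, which suffices because $2^{0.65}<1.6$.
\end{proof}

\begin{lem}[A long jump occurs]\label{lem:jump}
The event $\mathcal B=\mathcal G\cap\{R_{\max}<Q\}$ has probability at most
$C/\Lambda$.
\end{lem}

\begin{proof}
We cut time into consecutive \emph{trials}, the first one starting at time
$0$. For a trial starting at time $s$, let $U$ be the point of
$[\Lambda^{0.35}/2,\,6\Lambda^{0.35}]$ closest to $L_s/R_s$. The trial
consists of the $\lceil1/\tail(U)\rceil$ steps following $s$. On
$\mathcal B$, for $s\leq\tau$, we have $\Lambda\leq L_s\leq3\Lambda$ and
$\Lambda^{0.65}/2\leq R_s<Q$, so that $U=L_s/R_s$. Let
$M=\lceil\Lambda^{0.69}\rceil$.

\emph{Step 1: there are many trials before $\tau$.} Call a trial
\emph{regular} if, with sums and maximum taken over its steps,
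\begin{gather*}
\sum_te^{2U\min(g_t-U,0)}(1+|x_t|^2)\leq\Lambda^3,\qquad
\max_tg_t\leq U+h/U,\\
\sum_t(1+y_t)(1+|x_t|^2)\leq e^\Lambda.
\end{gather*}
A trial has at most $\exp(C\Lambda^{0.7})$ steps. By \eqref{eq:A2},
\eqref{eq:A3} and Markov's inequality, it is irregular with conditional
probability at most $C\Lambda^{-2}$. After discarding an event of probability
$C/\Lambda$, we may assume that the first $M$ trials are regular.

We work on $\mathcal B$. Consider a regular trial starting at $s<\tau$. Let
$s'$ be the minimum of its last time and $\tau$, and let
$R_+=\max_{s\leq t\leq s'}R_t$. Since $R_{t-1}\geq2U$,
\begin{equation}\label{eq:light}
\ln w_t\leq R_{t-1}U+2U(g_t-U)\qquad\text{if $g_t<U$}.
\end{equation}
With regularity and $\Lambda\leq L_s=R_sU$, this gives
$\tr H_{s'}\leq\Lambda^4\exp\big(R_+(U+h/U)\big)$. Hence
\[
\frac{L_{s'}}{R_{s'}}\leq\frac{L_s}{R_s}\cdot\frac{R_+}{R_{s'}}
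\left(1+\frac{2h}{U^2}\right).
\]
Suppose that $\tau$ belongs to one of the first $M$ trials. Multiplying these
inequalities and using \eqref{eq:decrease}, we get
\[
\frac{L_\tau}{R_\tau}\leq\frac{L_0}{R_0}
\exp\left(8Mh\Lambda^{-0.7}+2\Lambda^{0.48-0.65}\right)
\leq(1+o(1))\Lambda^{0.35}.
\]
This contradicts $L_\tau/R_\tau\geq2\Lambda/Q>1.1\,\Lambda^{0.35}$. So the
first $M$ trials all end before $\tau$.

\emph{Step 2: most trials are calm.} A trial starting at $s$ is \emph{calm up
to time $t$} if $R_s\geq\Lambda^{0.65}/2$ and
\[
|\theta_{t'}-\theta_s|\leq\Lambda^{0.1},\qquad
|R_{t'}-R_s|\leq\Lambda^{-0.2}\qquad(s\leq t'\leq t).
\]
On $\mathcal B$ we have $u_t\geq\Lambda^{0.35}/2$ for $t\leq\tau$. We also
have $|R_t-R_{t-1}|\leq|e_t\cdot\Delta_t|+|\Delta_t|^2/R_{t-1}$. Consider a
trial that ends before $\tau$ and in which
$\sum_t(\one_{\{t\ \mathrm{active}\}}+|\Delta_t|)\leq\Lambda^{0.1}$. By
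\eqref{eq:path} and \eqref{eq:radial}, the total variation of $R_t$ over this
trial is at most
\[
\Lambda^{-1}+2(2+h)\Lambda^{0.1-0.35}+2\Lambda^{0.2-0.65}\leq\Lambda^{-0.2},
\]
so the trial is calm to its end. Thus, on $\mathcal B$, at most
$(N+4\Lambda^{0.72})\Lambda^{-0.1}\leq5\Lambda^{0.62}$ of the first $M$ trials
fail to be calm to their end.

\emph{Step 3: many trials offer a chance to jump.} Call a trial
\emph{prepared} if it contains at least $d$ times with $g_t\geq U$, and if
the first $d$ of them, $t_1<\cdots<t_d$, satisfy the following:
\begin{itemize}
\item $U+1/U\leq g_{t_i}\leq U+2/U$ for $i\leq d$;
\item $|x_{t_i}^\perp|\leq1$ for $i<d$;
\item for $i<d$, the distance from $x_{t_i}$ to the span of
$x_{t_1},\ldots,x_{t_{i-1}}$ is at least $1/\Lambda$.
\end{itemize}
Given the past at the start of the trial, the number of times with
$g_t\geq U$ is binomial, with mean between $1$ and $2$ and a large number of
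draws. By \eqref{eq:A2}, with probability at least $c$ there are $d$ such
times and the first two conditions hold. By \eqref{eq:A4}, applied to a unit
vector orthogonal to the span, the third condition fails with probability at
most $C/\Lambda$. So each trial is prepared with conditional probability at
least $c$. By the Azuma--Hoeffding inequality, outside an event of
probability $e^{-cM}$, at least $cM$ of the first $M$ trials are prepared.

Call $t$ an \emph{opportunity} if it is the time $t_d$ of a prepared trial
that is calm up to time $t-1$. This property depends only on $\F_{t-1}$ and
$g_t$. By Step 2, on $\mathcal B$ and outside the discarded events, the first
$M$ trials contain at least $cM$ opportunities.

\emph{Step 4: the probability of a near dependence.} At an opportunity $t$,
let $\nu$ be a unit normal to the span of $x_{t_1},\ldots,x_{t_{d-1}}$. Since
$d\geq2$ we have $\nu\cdot x_{t_1}=0$, whence $|\nu\cdot e_{t_1}|\leq1/U$.
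Calmness gives $|e_t-e_{t_1}|\leq C\Lambda^{-0.55}=o(1/U)$. Therefore
$|g_t\,\nu\cdot e_t|\leq2$.

Given $\F_{t-1}$ and $g_t$, the variable $\nu\cdot x_t$ is thus Gaussian, with
mean in $[-2,2]$ and variance $1-o(1)$. The part of $x_t^\perp$ orthogonal to
both $e_t$ and $\nu$ is independent of it. Call the opportunity a \emph{hit}
if
\[
\frac1{8Q}\leq|\nu\cdot x_t|\leq\frac1{4Q}
\qquad\text{and}\qquad|x_t^\perp|\leq4.
\]
A hit has conditional probability at least $c/Q$. So the probability that
$cM$ opportunities occur before the first hit is at most
$\exp(-cM/Q)\leq\exp(-c\Lambda^{0.04})$.

\emph{Step 5: a hit is a long jump.} It remains to show that, on
$\mathcal B$, there is no hit at a time $t<\tau$ in a regular trial. Suppose
that there is one, in a trial starting at $s$. Write
\[
H_t=\sum_{i=1}^dw_{t_i}\,x_{t_i}x_{t_i}^\top+E.
\]
By calmness,
\[
\ln w_{t_i}\geq(R_s-\Lambda^{-0.2})(U+1/U)\geq L_s+\Lambda^{0.3}/20.
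\]
All other steps of the trial up to time $t$ have $g<U$. So \eqref{eq:light},
calmness and regularity give
\[
\|E\|+y_t\leq\Lambda^4\exp(L_s+6\Lambda^{0.15}).
\]
Let $X$ be the matrix with rows $x_{t_i}$. These rows have norm at most
$\Lambda$, and $|\det X|\geq\Lambda^{-d}$, so $\|X^{-1}\|\leq\Lambda^C$. By
Lemma~\ref{lem:pin},
\[
|\Delta_t|\geq|\nu\cdot x_t|^{-1}-1\geq4Q-1.
\]
This is impossible when $R_{t-1}$ and $R_t$ are both less than $Q$.
\end{proof}

Lemmas~\ref{lem:short}, \ref{lem:norm} and~\ref{lem:jump} together prove
Proposition~\ref{prop:stage}.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Start from a state that is unstable at a large level $\Lambda$, and apply
Proposition~\ref{prop:stage} repeatedly. The level at least doubles each
time, so all applications succeed with probability at least
$1-C\Lambda^{-1/200}$. On this event $L_t\to\infty$, and \eqref{eq:during}
gives $\min(R_{t-1},R_t)\geq L_t^{0.645}$ for large $t$.

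By the Borel--Cantelli lemma, almost surely for all large $t$ there is
$s\in(t/2,t]$ with $g_s\geq\sqrt{\ln t}$. For this $s$,
\[
L_s\geq R_{s-1}g_s\geq L_s^{0.645}\sqrt{\ln t}.
\]
Hence $R_t\geq L_s^{0.645}\geq(\ln t)^{0.645/0.71}\geq(\ln t)^{0.9}$, and
$\mathcal D$ holds.

We now show that a distant initial point leads to an unstable state. Given
$\varepsilon>0$, fix $n$ such that, with probability at least
$1-\varepsilon$, at least $d$ of the first $n$ inputs satisfy
$x_t\cdot e_1\geq5$, where $e_1=\theta_0/R_0$. Let $O_P$ denote bounds in
probability that are uniform in $\theta_0$, and in $H_0$ within the given
compact set. Since $v_t\cdot x_t$ is a standard Gaussian,
Lemma~\ref{lem:step} gives $|\Delta_t|=O_P(1)$ for $t\leq n$. So
$\ln w_t=R_0\,x_t\cdot e_1+O_P(1)$. Any $d$ of the inputs are almost surely
linearly independent, and their law is rotation invariant. Thus, on the above
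event,
\[
R_n=R_0+O_P(1),\qquad \ell_n\geq5R_0-O_P(1),\qquad L_n=O_P(R_0).
\]
For large $R_0$, with probability at least $1-2\varepsilon$, the state at
time $n$ satisfies \eqref{eq:unstable} at a level $\Lambda\geq4R_0$. This
proves the first part. The bound depends on the regularization only through
$C_D$.

For the second part, consider the event that $1\leq|x_1|\leq2$ and
$y_1\geq m$. It has positive probability for every $m$. On this event $H_1$
lies in a compact set of positive definite matrices that does not depend on
$m$, and $|\theta_1|\geq cm-C$. Take $m$ large, and apply the first part from
time $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alt}]
We have
$H_t\succeq\sum_{s\leq t}x_sx_s^\top\one_{\{\theta_{s-1}\cdot x_s\geq0\}}$. By
symmetry, each term has conditional mean at least $\frac12\E\,xx^\top$. The
strong law for martingales gives
\begin{equation}\label{eq:linear}
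\liminf_t\lambda_t/t>0\qquad\text{almost surely.}
\end{equation}

\emph{Convergence.} We use the usual Lyapunov argument of stochastic
approximation. The function $F$ is strictly convex with minimum at
$\theta^*$, so its sublevel sets are compact. Fix an integer $m>F(\theta^*)$.
Let $K=\{F\leq m+1\}$, $r=\max_K|\theta|$, and
\[
\xi_t=(1+y_t)(1+|x_t|)^3e^{2r|x_t|}.
\]
The $\xi_t$ are i.i.d.\ with moments of all orders. If $\theta_{t-1}\in K$,
then
\[
|\Delta_t|\leq\xi_t/\lambda_{t-1},\qquad
|\Delta_t-H_{t-1}^{-1}x_t(y_t-w_t)|\leq\xi_t/\lambda_{t-1}^2,
\]
and both bounds tend to $0$. The conditional mean of $x_t(y_t-w_t)$ is
$-\nabla F(\theta_{t-1})$. So Taylor's formula gives
\[
F(\theta_t)=F(\theta_{t-1})
-\nabla F(\theta_{t-1})^\top H_{t-1}^{-1}\nabla F(\theta_{t-1})
+\varepsilon_t.
\]
Here $\varepsilon_t$ is a martingale difference of conditional variance
$O(\lambda_{t-1}^{-2})$, plus a term that is $O(\xi_t^2\lambda_{t-1}^{-2})$
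for large $t$. By \eqref{eq:linear}, the series
$\sum_t\varepsilon_t\one_{\{\theta_{t-1}\in K\}}$ converges almost surely.

Suppose that $|\theta_t|$ does not tend to infinity. Then, for some $m$, we
have $F(\theta_t)\leq m$ infinitely often. From a sufficiently late such time
on, $\theta_t$ stays in $K$. It follows that $F(\theta_t)$ converges, that
$\sum_t\nabla F(\theta_t)^\top H_t^{-1}\nabla F(\theta_t)<\infty$, and that
$\|H_t\|=O(t)$. So $\liminf|\nabla F(\theta_t)|=0$. Hence
$\theta_t\to\theta^*$ and $H_t/t\to I$.

\emph{Expansion.} On this event, let
$S_t=\sum_{s\leq t}\xi_s|\theta_{s-1}-\theta^*|^2$. Summing \eqref{eq:kalman}
and expanding the exponential to second order, we find
\[
H_t(\theta_t-\theta^*)=\sum_{s\leq t}x_s(y_s-e^{\theta^*\cdot x_s})+O(1+S_t).
\]
So $t\,|\theta_t-\theta^*|=O(t^{0.6}+S_t)$. As $\theta_t\to\theta^*$, this
gives $S_{2t}-S_t=o(t^{0.6}+S_{2t})$, hence $S_t=O(t^{0.6})$. Then
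$|\theta_t-\theta^*|=O(t^{-0.4})$, and in turn $S_t=O(t^{0.2})$. This proves
\eqref{eq:efficient}.

\emph{Dimension one.} Suppose that $d=1$ and $|\theta_t|\to\infty$. In
Lemma~\ref{lem:step} we have $\Delta^y\to0$ by \eqref{eq:linear}. If
$|x_t\theta_{t-1}|\geq2$, then $|\Delta^w|\leq1/|x_t|\leq|\theta_{t-1}|/2$.
Otherwise $w_t\leq e^2$ and $|\Delta^w|=o(1)$. So the sign of $\theta_t$ is
eventually constant. We treat the case $\theta_t\to+\infty$; the other is
symmetric.

Choose $a>0$ with $\Pr(a\leq x\leq1/a)>0$. Then choose $W$ so large that the
i.i.d.\ variables
\[
\zeta_t=|x_t|(1+y_t)-\tfrac12aW\,\one_{\{a\leq x_t\leq1/a\}}
\]
have negative mean. For large $t$, the condition $x_t<0$ implies $w_t\leq1$.
The condition $a\leq x_t\leq1/a$ implies $w_t\geq W$, hence
\[
\frac{w_tx_t}{H_t}\geq\frac{Wx_t}{H_{t-1}+Wx_t^2}\geq\frac{aW}{2H_{t-1}}.
\]
Thus $\Delta_t\leq\zeta_t/H_{t-1}$ for large $t$. By \eqref{eq:linear}, the
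series $\sum_t(\zeta_t-\E\zeta_t)/H_{t-1}$ converges almost surely. So
$\theta_t$ is bounded above, a contradiction.
\end{proof}

\paragraph*{Restarts.}
Under the assumptions of Proposition~\ref{prop:alt}, the expanding
truncations of \cite{Chen} remove the divergence. Put $\theta_t$ back at
$\theta_0$ whenever its norm exceeds $2^k(1+|\theta_0|)$, where $k$ is the
number of earlier restarts, and keep $H_t$ unchanged. The bound
\eqref{eq:linear} still holds. If there were infinitely many restarts, the
convergence argument above, with $m>F(\theta_0)$, would eventually confine
$\theta_t$ to $K$, which is absurd. So the restarts stop, $\theta_t$ is
bounded, and \eqref{eq:efficient} holds almost surely in every dimension.

\appendix
\section{Appendix: reminder on Gaussian tails}

Let $e$ be a unit vector, and let $x=ge+x^\perp$ be a standard Gaussian
vector of $\R^d$. Let $\varphi$ be the density of $g$, and let $u\geq1$. The
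classical bounds on Mills' ratio give
\begin{equation}\label{eq:A1}
\varphi(u)/(2u)\leq\tail(u)\leq\varphi(u)/u.
\end{equation}
From \eqref{eq:A1} and $\varphi(u+s)=\varphi(u)e^{-us-s^2/2}$ we get, for
$s\geq0$,
\begin{equation}\label{eq:A2}
\tail(u+s)\leq e^{-us}\,\tail(u),\qquad
\Pr\big(u+\tfrac1u\leq g\leq u+\tfrac2u\big)\geq e^{-4}\,\tail(u).
\end{equation}
For all real $s$ we have
$e^{2u\min(s,0)}\varphi(u+s)\leq\varphi(u)e^{-u|s|}$. Integrating this against
$d+(u+s)^2$ yields
\begin{equation}\label{eq:A3}
\E\left[e^{2u\min(g-u,0)}(1+|x|^2)\right]\leq Cu^2\,\tail(u).
\end{equation}

Finally, for every unit vector $v$ and every $r>0$,
\begin{equation}\label{eq:A4}
\Pr\big(|v\cdot x|\leq r\;\big|\;g\big)\leq Cr
\qquad\text{whenever $g\geq1$}.
\end{equation}
To see this we may assume $r\leq1/4$. Given $g$, the variable $v\cdot x$ is
Gaussian with mean $g\,v\cdot e$ and variance $s^2=1-(v\cdot e)^2$. If
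$s\geq1/2$, its density is at most $1$. If $s<1/2$, its mean is at least
$3/4$ in absolute value. The probability is then zero for $s=0$, and
otherwise the density on $[-1/4,1/4]$ is at most
$\sup_{s>0}\varphi(1/(2s))/s<\infty$.

\begin{thebibliography}{EFB{\etalchar{+}}04}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[Ama98]{Amari}
S.~Amari. Natural gradient works efficiently in learning.
\emph{Neural Computation}, 10:251--276, 1998.

\bibitem[APF00]{APF}
S.~Amari, H.~Park, and K.~Fukumizu. Adaptive method of realizing natural
gradient learning for multilayer perceptrons.
\emph{Neural Computation}, 12:1399--1409, 2000.

\bibitem[BGP20]{BGP}
B.~Bercu, A.~Godichon-Baggioni, and B.~Portier. An efficient stochastic
Newton algorithm for parameter estimation in logistic regressions.
\emph{SIAM Journal on Control and Optimization}, 58:348--367, 2020.

\bibitem[BG23]{BG}
C.~Boyer and A.~Godichon-Baggioni. On the asymptotic rate of convergence of
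stochastic Newton algorithms and their weighted averaged versions.
\emph{Computational Optimization and Applications}, 84:921--972, 2023.

\bibitem[Che02]{Chen}
H.-F.~Chen. \emph{Stochastic Approximation and Its Applications}.
Kluwer, 2002.

\bibitem[dVW21]{dVW}
J.~de Vilmarest and O.~Wintenberger. Stochastic online optimization using
Kalman recursion. \emph{Journal of Machine Learning Research}, 22, 2021.
arXiv:2002.03636.

\bibitem[Ede04]{Eden}
U.~T. Eden, L.~M. Frank, R.~Barbieri, V.~Solo, and E.~N. Brown. Dynamic
analysis of neural encoding by point process adaptive filtering.
\emph{Neural Computation}, 16:971--998, 2004.

\bibitem[Fah92]{Fahrmeir}
L.~Fahrmeir. Posterior mode estimation by extended Kalman filtering for
multivariate dynamic generalized linear models.
\emph{Journal of the American Statistical Association}, 87:501--509, 1992.

\bibitem[Lju79]{Ljung}
L.~Ljung. Asymptotic behavior of the extended Kalman filter as a parameter
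estimator for linear systems.
\emph{IEEE Transactions on Automatic Control}, 24:36--50, 1979.

\bibitem[Mar20]{Martens}
J.~Martens. New insights and perspectives on the natural gradient method.
\emph{Journal of Machine Learning Research}, 21, 2020. arXiv:1412.1193.

\bibitem[Oll18]{Ollivier}
Y.~Ollivier. Online natural gradient as a Kalman filter.
\emph{Electronic Journal of Statistics}, 12:2930--2961, 2018.
arXiv:1703.00209.

\bibitem[Ste89]{Stewart}
G.~W. Stewart. On scaled projections and pseudoinverses.
\emph{Linear Algebra and its Applications}, 112:189--193, 1989.

\bibitem[TA17]{TA}
P.~Toulis and E.~M. Airoldi. Asymptotic and finite-sample properties of
estimators based on stochastic gradients.
\emph{Annals of Statistics}, 45:1694--1727, 2017. arXiv:1408.2923.

\bibitem[VL85]{VanLoan}
C.~Van Loan. On the method of weighting for equality-constrained
least-squares problems.
\emph{SIAM Journal on Numerical Analysis}, 22:851--864, 1985.

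\end{thebibliography}

\end{document}
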